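# Regret Exponents in Gaussian Process Optimization with Polynomial Covering Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cumulative regret in noisy optimization of a fixed centered Gaussian process whose covering numbers are at most $(R/\varepsilon)^D$. Such a prior has an upper and a lower exponent, those of the best polynomial upper and lower bounds that hold with probability tending to one as the horizon grows. We determine exactly which pairs of exponents occur when the lower one exceeds $1/2$. In this range the two never coincide, so the optimal regret cannot follow a power law above $\sqrt T$. The exponent $(D+1)/(D+2)$ given by chaining cannot be reduced over the class. For $D>1$, however, the largest lower exponent is only $(D+1)^2/(D^2+6D+1)$. Power laws above $\sqrt T$ reappear if the covering numbers are slightly superpolynomial, or if the process is only sub-Gaussian.

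## 1 Introduction

In Bayesian optimization, an unknown function is drawn once from a Gaussian process (GP) and is then maximized through noisy queries. The general guarantees on the cumulative regret come from upper confidence bounds. Srinivas et al. [15] obtain $\sqrt{T\gamma_T}$ up to logarithms, where $\gamma_T$ is the information gain. Contal, Malherbe and Vayatis [3] extend the approach to arbitrary kernels and search spaces with Chaining-UCB, which is calibrated by the covering numbers of the canonical distance (see also [4]). When $\gamma_T$ grows polynomially, these bounds have the form $T^\alpha$ with $\alpha>1/2$. We ask whether such a bound can be the true rate for some kernel.

The known lower bounds leave this open. Ma and Scarlett [11] prove a general lower bound of order $\sqrt{T\gamma_T}$, up to logarithms, in the minimax setting, where the objective may change with the horizon. The prior of Grünewälder et al. [8] is also built for a given horizon. The nested constructions of Kleinberg, Slivkins and Upfal [10] give a fixed Lipschitz function that is hard at infinitely many horizons. For fixed Gaussian priors, the rate is $\sqrt T$ up to logarithms for smooth processes on an interval [14] and for Brownian motion [16]. Iwazaki [9] proves the same upper bound for squared exponential and sufficiently smooth Matérn kernels in any dimension. These results use specific properties of the sample paths.

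This paper makes two contributions. First, for any centered GP with polynomial covering numbers, we show that a lower bound $T^\beta$ with $\beta>1/2$ at all large horizons forces a polynomially larger regret at infinitely many horizons. An explicit inequality ties the two exponents to the covering dimension. Second, we construct stationary processes that achieve equality for every admissible pair. The main tool is a converse to the localized bound of [3]: a policy that finds one near-optimal point has also learned, approximately, the whole near-optimal set.

Section 2 gives the framework and the algorithm used in the proofs. Section 3 states the results, and Section 4 examines the assumptions. The proofs are in the appendices.

## 2 The Level-Sampling algorithm

**Framework.** Let $f\sim\mathcal{GP}(0,k)$ on $\mathcal X$, where $k$ is known and $k(x,x)\le1$. We take $\mathcal X$ countable, for instance a dense subset of a continuous domain. A policy, possibly randomized, chooses $x_t$ from the past and observes $y_t=f(x_t)+\epsilon_t$. The noises are independent $\mathcal N(0,\eta^2)$, with $\eta>0$ fixed and known. We write
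$$f^\star=\sup_{\mathcal X}f,\qquad \Delta(x)=f^\star-f(x),\qquad R_T=\sum_{t\le T}\Delta(x_t).$$
The canonical pseudo-distance is defined by $d(x,x')^2=\mathrm{Var}[f(x)-f(x')]$. Given the history before time $t$, the process is Gaussian, with mean $\mu_t$ and canonical pseudo-distance $d_t$. Our assumption on the covering numbers is that, for some $R\ge1$ and $D>0$,
$$N(\mathcal X,d,\varepsilon)\le(R/\varepsilon)^D\quad\text{for all }0<\varepsilon\le1.\tag{H}$$
This holds, for some $D$, for every Hölder continuous kernel on a bounded Euclidean domain.

**Two exponents.** Let $P_T(r)$ be the supremum of $\Pr[R_T\le r]$ over all policies, which may know $T$. Define
$$\alpha_+=\inf\{\alpha>0:P_T(T^\alpha)\to1\},\qquad \alpha_-=\sup\{\alpha>0:P_T(T^\alpha)\to0\},$$
with $\sup\emptyset=0$. These are the best exponents in high probability upper and lower bounds, and $\alpha_-\le\alpha_+$. The formulas are simpler in terms of the *odds*
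$$a=\frac{\alpha_+}{1-\alpha_+},\qquad b=\frac{\alpha_-}{1-\alpha_-}.$$

**From one good point to a level set.** Localized chaining bounds the regret at a point $\hat x$ using its posterior distance $d_t(x^\star,\hat x)$ to a maximizer. We use an implication in the other direction. If $\hat x$ is near-optimal, then with high probability every near-optimal point of a fine cover is close to $\hat x$ for $d_t$. Otherwise a Gaussian maximum would fall in a very short interval. The near-optimal set can thus be read from the posterior, and the next candidates can be drawn inside it. Sampling from successive level sets is the idea of pure adaptive search [17]. The geometry of Gaussian near-maximizers, without sequential observations, is studied in [13].

Fix an integer $K$ and a large real number $q$. For $0\le j\le K+1$, let $Y_j$ be a smallest $q^{-j-1}$-cover of $(\mathcal X,d)$. Let $Y$ be the union of these covers and $\nu$ the average of their uniform distributions.

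> **Algorithm 1: Level-Sampling$(i,l,c)$, started at a point $\hat x_i$**
>
> For $j=i,\dots,l-1$:
> 1. Using the current posterior, set
> $S_j=\{x\in Y:\ d_t(x,\hat x_j)\le q^{1/2-j},\ |\mu_t(x)-\mu_t(\hat x_j)|\le q^{1-j}/3\}$.
> 2. Draw $\lceil q^{c-j+1}\rceil$ independent candidates from $\nu(\cdot\mid S_j)$. If $S_j$ is empty, use copies of $\hat x_j$.
> 3. Query each candidate $\lceil q^{2j+3}\rceil$ times, and let $\hat x_{j+1}$ be the one with the largest average.
>
> Query $\hat x_l$ until the horizon.

The algorithm aims to go from accuracy $q^{-i}$ to accuracy $q^{-l}$ with a regret of about $q^c$.

## 3 Main results

**The possible exponents.** The first theorem holds for every kernel satisfying (H).

**Theorem 1.** *Let $f$ be a centered GP satisfying (H). Then $\alpha_+\le\frac{D+1}{D+2}$. If $\alpha_->1/2$, then $\alpha_-<\alpha_+$ and*
$$D\ \ge\ \frac{a(a-1)}{a-b}.\tag{1}$$

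The second shows that (1) is the only constraint in this range.

**Theorem 2.** *Let $a>1$ and $0<b<a$. There is a centered stationary GP on a countable abelian group that satisfies (H) with $D=a(a-1)/(a-b)$ and has, for every $\eta>0$,*
$$\alpha_+=\frac a{1+a},\qquad\alpha_-=\frac b{1+b}.$$

**Corollary 1.** *Among the centered GPs satisfying (H) with a given $D$, the supremum of $\alpha_+$ is $\frac{D+1}{D+2}$. If $D\le1$, they all have $\alpha_-\le1/2$. If $D>1$, the maximum of $\alpha_-$ is*
$$\frac{(D+1)^2}{D^2+6D+1}.$$

*Proof.* For $1<a<D+1$, Theorem 2 with a small enough $b$ gives a process in the class. This proves the first claim. If $b>1$, then (1) gives $D>a>1$ and $b\le a(D+1-a)/D\le(D+1)^2/(4D)$. For $D>1$, Theorem 2 attains this value with $a=(D+1)/2$. ∎

**What this says about chaining.** Under (H), Theorem 1 of [3], stated for finite spaces, bounds the instantaneous regret of Chaining-UCB by the posterior deviation $\sigma_t(x_t)$, up to logarithms. Split $\mathcal X$ into $N=N(\mathcal X,d,\varepsilon)$ cells, and compare $f(x_t)$ with the average of the earlier observations in its cell. This gives $\sum_{t\le T}\sigma_t(x_t)\le N+2T\varepsilon+2\eta\sqrt{NT}$, hence the exponent $\frac{D+1}{D+2}$.

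By Corollary 1, no algorithm has a smaller exponent over the class, even with constants that depend on the kernel. Yet no kernel forces this rate at all large horizons. For $D=3$, chaining gives $T^{4/5}$, while the largest possible lower exponent is $4/7$.

**Lower bounds of small probability.** The definition of $\alpha_-$ asks for probability tending to one. An upper bound above $\sqrt T$ cannot be matched even with a small fixed probability.

**Theorem 3.** *Let $f$ be a centered GP satisfying (H), with $\alpha_+>1/2$, and let $\delta\in(0,1)$. Let $\beta\in(1/2,\alpha_+)$ have odds $b_0=\beta/(1-\beta)$ such that*
$$2D(a-b_0)<\delta\,a\,(b_0-1).$$
*Then for infinitely many $T$, some policy satisfies $R_T\le T^\beta$ with probability at least $1-\delta$.*

The condition holds for every $\beta$ close enough to $\alpha_+$.

## 4 The role of the assumptions

**Where the gap comes from.** Passing an accuracy $\varepsilon$ costs much more regret than $1/\varepsilon$ only if the mass of the near-optimal set drops by a power of $\varepsilon$ at that scale. By (H), this mass remains at least about $\varepsilon^D$. Such drops must therefore be separated by long easy ranges. The argument uses Gaussianity to learn the level sets and (H) to limit the drops. Both are needed.

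**Proposition 1.** *Let $\alpha\in(1/2,1)$.*

*(a) For every function $\omega$ with $\omega(\varepsilon)\to\infty$ as $\varepsilon\to0$, there is a centered GP with $\alpha_-=\alpha_+=\alpha$ and $\log N(\mathcal X,d,\varepsilon)\le\omega(\varepsilon)\log(1/\varepsilon)$ for small $\varepsilon$.*

*(b) There is a centered non-Gaussian prior with $\alpha_-=\alpha_+=\alpha$ whose paths are 1-Lipschitz for a distance with polynomial covering numbers.*

The increments in (b) are centered and bounded by the distance, so they are sub-Gaussian. Theorem 1 therefore cannot follow from the tail bounds on increments that chaining uses.

**Conclusion.** For a fixed GP with polynomial covering numbers, matching polynomial upper and lower bounds in probability can only have an exponent of at most $1/2$. Harder priors exist, but their optimal regret oscillates between different powers of $T$, and (1) gives the least possible oscillation. We do not classify the pairs with $\alpha_-\le1/2$. Theorems 1 and 3 make no claim on the expected regret, which may be dominated by rare events.

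## A Proofs of Theorems 1 and 3

In this appendix, "with high probability" (w.h.p.) refers to $q\to\infty$ with all other parameters fixed. By (H), $\log|Y|=O(\log q)$. For integers $j\le K+1$, set
$$A_j=\{x\in Y:\Delta(x)\le q^{-j}\},\qquad V_j=-\log_q\nu(A_j).$$
The sequence $(V_j)$ is nonnegative and nondecreasing.

Under (H), Dudley's bound [7, Section 2.3] shows that $f$ is almost surely bounded and that, as $r\to0$,
$$\mathbb E\sup_{d(x,x')\le r}|f(x)-f(x')|=O\big(r\sqrt{\log(1/r)}\big).$$
By Markov's inequality with $r=q^{-j-1}$, w.h.p. each $Y_j$ contains a point of $A_j$. This point has $\nu$-mass at least $(K+2)^{-1}(Rq^{j+1})^{-D}$. Hence the following event $\Omega$ holds w.h.p.:
$$\sup_{\mathcal X}\Delta\le q\quad\text{and}\quad V_j\le D(j+1)+1\ \text{ for }0\le j\le K+1.\tag{2}$$

### A.1 Recovering a level set

We use Nazarov's inequality [12], in the form of [2, Theorem 1]. Let $(Z_1,\dots,Z_n)$ be a Gaussian vector with arbitrary means and all standard deviations at least $\sigma>0$. Then for every interval $I$,
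$$\Pr\big[\max_iZ_i\in I\big]\le\frac{|I|}\sigma\big(\sqrt{2\log n}+2\big).\tag{3}$$

**Lemma 1.** *Let $q\ge6$. Let $\hat x_j$ be chosen from the history of any policy at a fixed time $t$, and let $S_j$ be as in Algorithm 1. Outside an event of probability at most*
$$2q^{-1/2}\big(\sqrt{2\log|Y|}+2\big)+2|Y|e^{-q/72},$$
*the inequality $\Delta(\hat x_j)\le q^{-j}$ implies $A_j\subseteq S_j\subseteq A_{j-1}$.*

*Proof.* Condition on the history, including the policy's random choices. The variables $Z_x=f(x)-f(\hat x_j)$, $x\in Y$, are jointly Gaussian, with means $m_x=\mu_t(x)-\mu_t(\hat x_j)$ and standard deviations $d_t(x,\hat x_j)$. Let $F=\{x\in Y:d_t(x,\hat x_j)>q^{1/2-j}\}$.

If $\Delta(\hat x_j)\le q^{-j}$ and $F$ meets $A_j$, then $\max_FZ_x\in[-q^{-j},q^{-j}]$. By (3), the probability of this is at most the first term in the statement. By a union bound, the second term bounds the probability that $|Z_x-m_x|>q^{1-j}/6$ for some $x\in Y\setminus F$.

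Exclude both events and assume $\Delta(\hat x_j)\le q^{-j}$. Any $x\in A_j$ lies outside $F$ and has $|Z_x|\le q^{-j}$. So $|m_x|\le q^{1-j}/3$, and $x\in S_j$. Any $x\in S_j$ has $|Z_x|\le q^{1-j}/2$, so $\Delta(x)\le q^{-j}+q^{1-j}/2\le q^{1-j}$. ∎

### A.2 The regret of Level-Sampling

On $\Omega$, call a level $j\le K-1$ *$c$-passable* if
$$j+V_{j+2}-V_{j-1}\le c.$$

**Lemma 2.** *Fix integers $-1\le i<l\le K$ and a real number $c\ge l$. If $i\ge0$, assume that $\alpha_+<1$ and $a(i+1)<c$. Let $E$ be the event that $\Omega$ holds and the levels $i,\dots,l-1$ are $c$-passable. Set*
$$T=\lceil q^{c+l+5}\rceil,\qquad e(c,l)=\frac{c+6}{c+l+5}.$$
*Then some policy satisfies $\Pr[R_T\le T^{e(c,l)}]\ge\Pr[E]-o(1)$.*

*Proof.* We first find a point with $\Delta(\hat x_i)\le q^{-i}$. If $i=-1$, any point will do on $\Omega$. If $i\ge0$, choose $a'>a$ with $a'(i+1)\le c$, and let $T_0=\lceil q^{(1+a')(i+1)}\rceil$. By the definition of $\alpha_+$, some policy has, w.h.p.,
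$$R_{T_0}\le T_0^{a'/(1+a')}\le2q^c,\qquad R_{T_0}/T_0\le q^{-i-1}.$$
Run it, and let $\hat x_i$ be one of its queries chosen uniformly. By Markov's inequality, $\Delta(\hat x_i)\le q^{-i}$ w.h.p.

Now run Algorithm 1. Suppose that $E$ holds and $\Delta(\hat x_j)\le q^{-j}$. Outside the exceptional event of Lemma 1, we have $A_j\subseteq S_j\subseteq A_{j-1}$, and so
$$\nu(A_{j+2}\mid S_j)\ge q^{V_{j-1}-V_{j+2}}\ge q^{j-c}.$$
Some candidate then lies in $A_{j+2}$, except with probability $e^{-q}$. There are polynomially many candidates, and each average has noise of standard deviation at most $\eta q^{-j-3/2}$. Thus w.h.p. all averages are accurate to $q^{-j-1}/4$, which gives
$$\Delta(\hat x_{j+1})\le q^{-j-2}+q^{-j-1}/2\le q^{-j-1}.$$
By induction, all steps succeed on $E$, outside an event of probability $o(1)$.

Step $j$ makes at most $4q^{c+j+4}$ queries, and $T_0\le2q^{c+i+1}$. For large $q$, all steps therefore end before time $T$. Each query of step $j$ costs at most $q^{1-j}$, and each final query costs at most $q^{-l}$. Hence
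$$R_T\le2q^c+4(K+1)q^{c+5}+2q^{c+5}\le q^{c+6}\le T^{e(c,l)}.\qquad∎$$

Since $q$ is real, every large integer occurs as the horizon $T$ in Lemma 2.

### A.3 Proof of Theorem 1

Take $i=-1$, $l=K$ and $c=(D+1)(K+3)$. By (2), every level is $c$-passable on $\Omega$, so $\alpha_+\le e(c,K)$. Letting $K\to\infty$ gives $\alpha_+\le\frac{D+1}{D+2}$. In particular $a$ is finite.

Assume now $\alpha_->1/2$, so that $1<b\le a$. Fix
$$1<a_1<a<a_2,\qquad 1<b_1<b,\qquad r=b_1/a_2\in(0,1).$$

**The lower bound forces a drop in every window.** For an integer $j$, consider the parameters
$$(i,l,c)=(\lceil rj\rceil,\ j-2,\ b_1j).\tag{4}$$
We have $ar<b_1$, and $e(b_1j,j-2)\to b_1/(1+b_1)<\alpha_-$ as $j\to\infty$. So there is $j_*$, independent of $K$, such that for $j_*\le j\le K$ these parameters satisfy the assumptions of Lemma 2 and $e(c,l)<\alpha_-$.

The definition of $\alpha_-$ then forces $\Pr[E]\to0$. Therefore, w.h.p., for every $j\in[j_*,K]$ there is a level $j'$ with
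$$rj\le j'\le j-3,\qquad V_{j'+2}-V_{j'-1}>b_1j-j'.\tag{5}$$

**The upper exponent forces one large drop.** Take $K$ so large that $e(a_1K,K)<\alpha_+$, and apply Lemma 2 to $(-1,K,a_1K)$. By the definition of $\alpha_+$, the probability of the corresponding event $E$ does not tend to one. So there are a value of $q$ and a realization of $f$ for which (2) and (5) hold, and some level $j_0<K$ is not $a_1K$-passable. We fix them. Then
$$V_{j_0+2}-V_{j_0-1}>a_1K-j_0\ge(a_1-1)j_0.\tag{6}$$
By (2), we also have $K<(D+1)(j_0+3)$. Thus $j_0\to\infty$ with $K$, and we may assume $j_0\ge j_*$.

**Adding the drops.** Starting from $j_0$, apply (5) repeatedly to get $j_0>j_1>\dots>j_n$, stopping when $j_n<j_*$. Since $j_s+2\le j_{s-1}-1$, the corresponding increments of $V$ do not overlap. By (2), (5) and (6),
$$\begin{aligned}D(j_0+3)+1\ \ge\ V_{j_0+2}&\ge(a_1-1)j_0+\sum_{s=1}^n(b_1j_{s-1}-j_s)\\&=(a_1-1+b_1)j_0+(b_1-1)\sum_{s=1}^{n-1}j_s-j_n.\end{aligned}$$
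We have $j_s\ge r^sj_0$ and $r^nj_0\le j_n<j_*$. Hence $\sum_{s=1}^{n-1}j_s\ge(rj_0-j_*)/(1-r)$. Dividing by $j_0$ and letting $K\to\infty$ gives
$$D\ge a_1-1+b_1+\frac{b_1(b_1-1)}{a_2-b_1}.$$
Now let $a_1,a_2\to a$ and $b_1\to b$. If $a=b$, the right side diverges because $b>1$. So $a>b$, and
$$D\ge a-1+b+\frac{b(b-1)}{a-b}=\frac{a(a-1)}{a-b}.\qquad∎$$

### A.4 Proof of Theorem 3

By the assumption on $b_0$, we can choose $1<b_1<b_0$, $a_2>a$ and $\delta'<\delta$ such that $r=b_1/a_2$ satisfies
$$\frac{2D(1-r)}{b_1-1}<\delta'.$$
There is $j_*$, independent of $K$, such that for $j_*\le j\le K$ the parameters (4) satisfy the assumptions of Lemma 2 and $e(c,l)<\beta$.

Let $B_j$ be the event that $\Omega$ holds and some level in $[rj,j-3]$ is not $b_1j$-passable. On $B_j$,
$$V_j-V_{\lceil rj\rceil-1}\ge(b_1-1)j.$$
An increment $V_h-V_{h-1}$ contributes to the left side only if $rj\le h\le j$. This holds for at most $(1-r)K+1$ values of $j\le K$. Summing over $j$, using (2) and taking expectations,
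$$(b_1-1)\sum_{j=j_*}^Kj\Pr[B_j]\le\big(D(K+1)+1\big)\big((1-r)K+1\big).$$
Since $\sum_{j=j_*}^Kj\sim K^2/2$, we can fix $K$ so that, for every $q$, some $j$ has $\Pr[B_j]\le\delta'$.

There are finitely many choices of $j$, so the error in Lemma 2 is uniform over them. For all large $q$, the lemma gives a horizon $T\ge q$ and a policy with $\Pr[R_T\le T^\beta]\ge1-\delta'-o(1)\ge1-\delta$. ∎

## B Proofs of Theorem 2 and Proposition 1(a)

The example is a generalized random energy model [5] with widely separated scales. It is a Gaussian analogue of the nested instances of [10]. Geometrically spaced scales play a similar part in the comparison of ordinary and uniform Diophantine exponents [1].

### B.1 The construction

Fix $a>1$ and a sequence satisfying, for some constant $\Lambda$,
$$u_1\ge1,\qquad u_h+\sqrt{u_h}\le u_{h+1}\le\Lambda u_h.\tag{7}$$
Set $\varepsilon_h=e^{-u_h}$, $n_h=\lceil\varepsilon_h^{1-a}\rceil$ and $\mathcal X=\bigoplus_{h\ge1}\mathbb Z/n_h\mathbb Z$. A *node* of level $h$ is a word of $h$ digits. We write $x|_h$ for the first $h$ digits of $x$, and say that $x$ is *below* this node. Attach independent standard normal variables $g_v$ to the nodes, and define
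$$f(x)=\sum_{h\ge1}\varepsilon_h\,g_{x|_h}.$$
This process is centered and stationary, with variance less than one. From now on, $C$ denotes constants that depend only on the construction and on $\eta$.

Level $h$ has $N_h=n_1\cdots n_h\le C\exp\big((a-1)\sum_{j\le h}u_j\big)$ nodes. Two points below the same node of level $h$ are at distance at most $2\varepsilon_{h+1}$. Hence
$$N(\mathcal X,d,\varepsilon)\le N_h\quad\text{for }2\varepsilon_{h+1}\le\varepsilon<2\varepsilon_h.\tag{8}$$

Since $u_h\ge h$, we have $\log N_h\le au_h^2$. Let $B=\sqrt{2(a+1)}$. The largest absolute value of $N_h$ standard normal variables exceeds $Bu_h$ with probability at most $2e^{-u_h^2}$.

Let $G_h$ be the event that $|g_v|\le Bu_j$ for all nodes $v$ of all levels $j\ge h$. Then $\Pr[G_h]\to1$. On $G_h$, for $j\ge h$, the total contribution to $f$ of the levels beyond $j$ has oscillation at most
$$2B\sum_{i>j}u_i\varepsilon_i\le Cu_{j+1}\varepsilon_{j+1}=o(\varepsilon_ju_j^{-3}).\tag{9}$$
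We also use the standard bound $\varphi(t)\le(1+\max(t,0))\,\bar\Phi(t)$ between the normal density and its upper tail.

For large $T$, let $h=h(T)$ satisfy $\varepsilon_h^{-1-a}\le T<\varepsilon_{h+1}^{-1-a}$, and set
$$\rho(T)=\max\{\varepsilon_h^{-a},\ T\varepsilon_{h+1}\}.$$
The next two subsections prove that
$$P_T\big(\rho(T)\log^{-15}T\big)\to0,\qquad P_T\big(\rho(T)\log^{11}T\big)\to1.\tag{10}$$

### B.2 The lower bound

Fix any level $h$, any horizon $T$ and any policy. Write $u,\varepsilon,n$ for $u_h,\varepsilon_h,n_h$. Limits are as $h\to\infty$, uniformly in $T$ and in the policy. Set
$$\xi=u^{-2},\quad p=u^3/n,\quad s=\lceil\varepsilon^{-2}u^{-8}\rceil,\quad m=\min\{T,\lfloor sn/u^4\rfloor\},$$
and define $\tau$ by $\bar\Phi(\tau)=p$. Since $\tau=O(\sqrt u)$, the bound on $\varphi/\bar\Phi$ gives $\bar\Phi(\tau-3\xi)\le2p$ for large $h$.

Give each node $v$ of level $h$ its own noise sequence $(\zeta_{v,i})_{i\ge1}$, used in order by the queries below $v$. This does not change the law of the experiment. Let $\mathcal H$ be generated by the policy's random seed, the variables $g_w$ of all other levels, and the values $\varepsilon g_v+\zeta_{v,i}$ for all $v$ of level $h$ and all $i\le s$. With $\kappa=s\varepsilon^2/\eta^2$, we can write
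$$g_v=\mathbb E[g_v\mid\mathcal H]+(1+\kappa)^{-1/2}g_v',$$
where the $g'_v$ are independent standard normal variables, independent of $\mathcal H$. Call $v$ *high* if $g'_v>\tau-3\xi$.

**Queries below nodes that are not high are costly.** The variance of $g_v-g'_v$ is $2-2(1+\kappa)^{-1/2}\le\kappa\le Cu^{-8}$. So with probability tending to one, $|g_v-g'_v|\le\xi$ for all $v$ of level $h$.

Also, except with probability $N_{h-1}e^{-u^3}\to0$, every family of $n$ siblings contains a node $w$ with $g_w>\tau$. Assume these two events and $G_h$. A node that is not high has $g_v\le\tau-2\xi$. Comparing it with such a sibling and using (9), every query below it has regret at least $\xi\varepsilon$.

**Few queries fall below high nodes.** Say that $v$ is *opened* when it receives its $(s+1)$-th query. At that moment, reveal $g_v$ and its whole noise sequence. Each query is determined by $\mathcal H$ and by what was revealed earlier. Given this information, the variables $g'_v$ of the unopened nodes remain independent standard normal.

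At most $m/s$ nodes are opened during the first $m$ queries. The probability that one of them is high is thus at most $2pm/s\le2/u$. Among the same queries, the expected number that fall below a high node not opened earlier is at most $2pm$. By Markov's inequality, except with probability $2/u+4p$, at least $m/2$ of them fall below nodes that are not high.

With probability tending to one, we therefore have
$$R_T\ge\tfrac12m\xi\varepsilon\ge\tfrac14u_h^{-14}\min\{T\varepsilon_h,\varepsilon_h^{-a}\}.$$
Apply this at the levels $h(T)$ and $h(T)+1$, where $u=O(\log T)$. This gives the first half of (10).

### B.3 The upper bound

Let $M_v$ be the supremum of $f$ below $v$. For $v$ of level $j$, we have $M_v=c_v+\varepsilon_jg_v$, where $c_v$ does not depend on the variables of level $j$. Given all variables except $g_v$, the node $v$ is the best of its level when $g_v$ exceeds a threshold $\theta_v$. For $t>0$, the conditional probability that $\theta_v<g_v\le\min\{\theta_v+t,Bu_j\}$ is at most
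$$t(1+Bu_j)\,\bar\Phi(\theta_v).$$
Ties have probability zero, so $\sum_v\mathbb E\,\bar\Phi(\theta_v)=1$. Take $t=u_j^{-3}$ and sum over $j\ge h_0$. With probability tending to one as $h_0\to\infty$, the event $G_{h_0}$ holds and, at every level $j\ge h_0$, the best $M_v$ exceeds all others by $\varepsilon_ju_j^{-3}$.

Consider the following policy, which does not use the horizon. At stage $j=h_0$ it examines all nodes of level $h_0$. At each stage $j>h_0$ it examines the children of the node selected last. It queries one point below each examined node $\lceil u_j^9\varepsilon_j^{-2}\rceil$ times, and selects the node with the largest average.

Except with probability $\sum_{j\ge h_0}2e^{-u_j^2}$, all averages of each stage $j$ are accurate to $B\eta\varepsilon_ju_j^{-7/2}$. By (9) and the gaps above, for large $h_0$ the policy then selects the best node at every stage.

On this event, stage $h_0$ costs a finite amount that does not depend on $T$. By (9), each query of a stage $j>h_0$ costs at most $Cu_j\varepsilon_j$, so the stage costs at most $Cu_j^{10}\varepsilon_j^{-a}$. After stage $h=h(T)$, each query costs at most $Cu_{h+1}\varepsilon_{h+1}$. Hence $R_T=O(\rho(T)\log^{10}T)$ on an event whose probability tends to one with $h_0$. This gives the second half of (10).

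### B.4 Computing the exponents

By (10), $\alpha_+$ and $\alpha_-$ are the upper and lower limits of $\log\rho(T)/\log T$. For $\log T\in[(1+a)u_h,(1+a)u_{h+1}]$, this ratio is
$$\max\Big\{\frac{au_h}{\log T},\ 1-\frac{u_{h+1}}{\log T}\Big\}.$$
Its maximum is $a/(1+a)$, reached at the endpoints. Its minimum is $a/(a+u_{h+1}/u_h)$, reached at $\log T=au_h+u_{h+1}$. Rounding $T$ to an integer does not affect the limits.

*Proof of Theorem 2.* Take $u_{h+1}=\lambda u_h$ with $\lambda=a/b$, and $u_1$ large enough for (7). The exponents are $a/(1+a)$ and $b/(1+b)$. Moreover,
$$(a-1)\sum_{j\le h}u_j\le\frac{(a-1)\lambda}{\lambda-1}\,u_h=\frac{a(a-1)}{a-b}\,u_h=Du_h.$$
So $N_h\le C\varepsilon_h^{-D}$, and (8) gives (H). ∎

*Proof of Proposition 1(a).* Let $a=\alpha/(1-\alpha)$, and define
$$\omega_0(u)=\inf_{\varepsilon\le2e^{-u}}\omega(\varepsilon),\qquad W(u)=\max\{1,\min\{u,\omega_0(u)\}\}^{1/2}.$$
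Take $u_1=1$ and $u_{h+1}=(1+1/W(u_h))u_h$. Then (7) holds and $u_{h+1}/u_h\to1$, so both exponents equal $\alpha$. Since $W$ is nondecreasing,
$$\sum_{j\le h}u_j\le(1+W(u_h))u_h=o\big(\omega_0(u_h)u_h\big).$$
The entropy bound follows from (8). ∎

## C Proof of Proposition 1(b)

Let $a=\alpha/(1-\alpha)$, $\varepsilon_h=2^{-2^h}$, $n_h=\lceil\varepsilon_h\varepsilon_{h+1}^{-a}\rceil$ and $\mathcal X=\bigoplus_{h\ge1}\mathbb Z/n_h\mathbb Z$. Independently at each level $h$, assign the *ranks* $0,\dots,n_h-1$ to the digits by a uniformly random bijection. Almost surely, every $x$ has a first digit of nonzero rank. If this digit has level $h$ and rank $i$, set
$$f(x)=-\Delta_{h,i},\qquad\Delta_{h,i}=\min\{\varepsilon_h,\ 2\varepsilon_{h+1}i^{1/a}\}.$$
Then $f^\star=0$. The mean of $f$ is constant, so subtracting it centers the process without changing the regret.

The paths are 1-Lipschitz for the distance that equals $\varepsilon_h$ when the first differing digit has level $h$. Its covering numbers are polynomial, since $n_1\cdots n_h\le C\varepsilon_h^{2-4a}$. Splitting the sum at $i=(\varepsilon_h/\varepsilon_{h+1})^a$ gives
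$$\sum_{i=1}^{n_h-1}\frac1{\Delta_{h,i}}\le\frac{n_h}{\varepsilon_h}+C\varepsilon_h^{a-1}\varepsilon_{h+1}^{-a}\le C\varepsilon_{h+1}^{-a}.\tag{11}$$

For large $T$, let $\theta=T^{-1/(1+a)}$, so that $T\theta=\theta^{-a}=T^\alpha$. Let $h$ satisfy $\varepsilon_{h+1}\le\theta<\varepsilon_h$. Call a digit of level $h$ *good* if its rank is at most $(\theta/\varepsilon_{h+1})^a$, and *flat* if its rank exceeds $(\varepsilon_h/\varepsilon_{h+1})^a$. The good digits form a fraction $p\asymp\theta^a/\varepsilon_h\to0$, and the flat ones a fraction tending to one.

Suppose the first $h-1$ digits of a query have rank zero. Its regret is at most $2\theta$ if the next digit is good, and equals $\varepsilon_h$ if that digit is flat. Every query that does not have this prefix followed by a good digit has regret at least $\theta$.

**Upper bound.** We use successive elimination [6], with confidence radius $C\sqrt{(\log T)/n}$ after $n$ plays. With at most $T^3$ arms and $T$ rounds, it has the following property with probability at least $1-1/T$. The best arm is never discarded, and an arm with gap $g\le1$ is played at most $Cg^{-2}\log T$ times.

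For $j=1,\dots,h-1$, run it until one arm remains, using one point for each digit of level $j$ below the prefix already found. The digit of rank zero has regret at most $\varepsilon_{j+1}$, so the digit of rank $i\ge1$ has gap at least $\Delta_{j,i}/2$. By (11), these runs find the prefix of rank zero with total regret at most $C\varepsilon_h^{-a}\log T\le CT^\alpha\log T$.

Then draw $\lceil(\log T)/p\rceil$ uniform digits of level $h$, and run successive elimination on them until time $T$. One of them is good with probability at least $1-1/T$. The arms with regret at most $4\theta$ cost at most $4T^\alpha$ in total. Any other arm, of rank $i$, costs at most $C(\log T)/\Delta_{h,i}$. By (11), the expected sum of these bounds is at most $C\log^2T/(p\varepsilon_h)\le CT^\alpha\log^2T$. Markov's inequality gives $\alpha_+\le\alpha$.

**Lower bound.** Reveal the ranks at all other levels, the set $U$ of digits of level $h$ that are good or flat, and the ranks outside $U$. A *probe* is a query with the prefix of rank zero followed by a digit in $U$. Let $m=\lfloor T^\alpha/(\varepsilon_h\log T)\rfloor\le T$. Stop at the $m$-th probe or at time $T$, whichever comes first, and let $H$ count the probes with a good digit.

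Let $\mathbb P$ be the joint law of the ranks and the stopped history. Let $\mathbb Q$ be the same law when all probes have mean $-\varepsilon_h$. Under $\mathbb Q$, the history is independent of the positions of the good digits in $U$, so $\mathbb E_{\mathbb Q}H\le2pm$ for large $T$. By the chain rule,
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac{\varepsilon_h^2}{2\eta^2}\,\mathbb E_{\mathbb Q}H=O(1/\log T).$$
The inequalities of Markov and Pinsker give $\mathbb P[H>m/2]\le4p+o(1)\to0$.

Suppose $H\le m/2$. If $m$ probes were made, the regret is at least $m\varepsilon_h/2$. Otherwise, at least $T/2$ queries have regret at least $\theta$. In both cases $R_T\ge T^\alpha/(4\log T)$ for large $T$. Hence $\alpha_-\ge\alpha$. ∎
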